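# One Norm Is Enough: A Short Convergence Proof for Asynchronous Federated Learning with Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

FedEcho, due to Wang, Ma and Chen, combines buffered asynchronous federated learning (FL) with server-side distillation and converges at rate $\mathcal O(1/\sqrt{TM})$ on smooth non-convex objectives. The original proof estimates client drift, staleness and distillation separately and then reconciles the estimates. We give a shorter proof that treats all three as a single bias, measured in one root-mean-square norm over the whole run. Smoothness bounds the gradient by the bias, and the triangle inequality bounds the bias by half the gradient plus small terms. No drift recursion is needed. The argument recovers the full theorem with explicit constants, removes its delay term, and improves its distillation term from order $1/T$ to $1/T^2$.

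## 1 Introduction

In federated learning [1], clients train a shared model while keeping their data. Buffered asynchronous methods such as FedBuff [2] update this model whenever $M$ clients have reported, even if those clients started from old copies. FedEcho [3] follows each such update with $Q$ clipped distillation steps, so that the predictions of slow clients continue to influence training.

The main theorem of [3], its Theorem 4.5, states that suitable learning rates give

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2=\mathcal O\left(\frac{\sqrt{\mathcal F}\sigma_l}{\sqrt{TKM}}+\frac{\sqrt{\mathcal F}\sigma_g}{\sqrt{TM}}+\frac{\mathcal F\tau_{\max}\tau_{\rm avg}}{T}+\frac{\sqrt{\mathcal F}\nu^2}{T}\right),\tag{1}
$$

in notation recalled in Sections 3 and 4. Its proof expands the objective twice per round and uses three lemmas, on client drift, the buffered update and distillation drift. For the proofs of the first two it refers to earlier papers. These lemmas produce gradient norms at past iterates, which must then be re-summed over the delays and absorbed. It is natural to ask:

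> *Can a single estimate control **client drift**, **staleness** and **distillation** together, with no loss in the rate?*

It can. Every local iterate is joined to the current global model by a path of at most $\tau_{\max}$ server steps and $K$ local steps. Both kinds of step have the form *global gradient + bias + noise*, and the bias is in turn controlled by the distance between the ends of the path. In a norm that averages over rounds, this becomes one linear inequality between numbers.

This paper contributes the following.

- A self-contained proof of (1), made of one descent inequality, one path estimate and an elementary noise lemma. The only cited result it uses is Doob's $L^2$ maximal inequality.
- A sharper bound from the same argument, with no statistical assumption on the distillation gradients.
- An explicit meaning for the requirement in [3] that $T$ be sufficiently large, and an example showing that its dependence on the delay cannot be improved.

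## 2 Related Works

**Asynchronous FL.** FedBuff was first analyzed under bounded gradients [2]. Toghani and Uribe [4] removed that assumption and obtained $\mathcal O(1/\sqrt T+\tau_{\max}^2/T)$, without a speedup in $M$, once $T$ is at least of order $(1+\tau_{\max})^3$. Their proof is the closest to ours. It already compares local gradients with $\nabla F_i(x_t)$, as in (4) below, and reduces the problem to the distance between local and global iterates. It then splits that distance and unrolls a drift recursion, which is the part we replace. Uniform arrivals are also used in [5, 6], and the product $\tau_{\max}\tau_{\rm avg}$ appears in [6, 7]. More recently, Chang et al. [8] bound noise, bias and delay errors separately, and Zheng et al. [9] treat stale, biased gradients with uniformly bounded second moments. We know of no proof of (1) for FedEcho other than the one in [3].

**Biased and delayed SGD.** Reading asynchrony as a perturbation of SGD is the approach of perturbed iterate analysis [10] and elastic consistency [11]. Our descent step is the biased-SGD inequality of Ajalloeian and Stich [12], adjusted for a bias that is correlated with the noise. They point out that delayed gradients fall outside their pointwise bias condition. We show that an averaged form of that condition holds. Separating the noise from the mean over a delay window, so that delays only restrict the step size, is known for delayed SGD [13, 14]. Closing a loop of inequalities between norms of whole sequences is the small-gain method, used in distributed optimization by Nedić, Olshevsky and Shi [15]. What we add is the joint path estimate (10)–(11).

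## 3 The Proposed Approach: FedEcho as Biased SGD

### 3.1 Preliminaries

The objective is $f=\frac1N\sum_{i=1}^NF_i$ on $\mathbb R^d$, where $F_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x;\xi)$. The initial model $x_1$ is fixed, and $\mathcal F=f(x_1)-\inf f<\infty$.

**Local updates.** In round $t$, a set $\mathcal M_t$ of $M$ clients reports. Client $i\in\mathcal M_t$ has delay $\tau_t^i$ and has computed, for $0\le k<K$,

$$
y_{t,0}^i=x_{t-\tau_t^i},\qquad y_{t,k+1}^i=y_{t,k}^i-\eta_l g_{t,k}^i,\qquad g_{t,k}^i=\nabla F_i(y_{t,k}^i;\xi_{t,k}^i).\tag{2}
$$

**Server update.** The server applies the average client update with learning rate $\eta$. It then takes $Q$ distillation steps with learning rate $\eta_d$, each along a gradient clipped to norm at most $\nu$. Writing $e_t$ for the total displacement due to distillation,

$$
x_{t+1}=x_t-\frac{\eta\eta_l}{M}\sum_{i\in\mathcal M_t}\sum_{k=0}^{K-1}g_{t,k}^i+e_t,\qquad \|e_t\|\le Q\eta_d\nu.\tag{3}
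$$

Nothing else about distillation will be used.

Let $\mathcal H_t$ be the $\sigma$-algebra generated by $e_1,\dots,e_{t-1}$ and by the arrival sets, delays and samples of the updates delivered before round $t$. It determines $x_1,\dots,x_t$.

### 3.2 One Bias for Drift, Staleness and Distillation

Compare every stochastic gradient with the gradient at the *current* global model:

$$
g_{t,k}^i=\nabla f(x_t)+b_{t,k}^i+n_{t,k}^i,\tag{4}
$$

where

$$
b_{t,k}^i=\nabla F_i(y_{t,k}^i)-\nabla F_i(x_t),\qquad
n_{t,k}^i=\underbrace{\nabla F_i(x_t)-\nabla f(x_t)}_{h_t^i}+\underbrace{g_{t,k}^i-\nabla F_i(y_{t,k}^i)}_{\epsilon_{t,k}^i}.
$$

Put $\gamma=\eta\eta_lK$ and average over the $MK$ gradients of the round:

$$
\bar b_t=\frac1{MK}\sum_{i,k}b_{t,k}^i-\frac{e_t}{\gamma},\qquad \bar n_t=\frac1{MK}\sum_{i,k}n_{t,k}^i.
$$

Then (3) is a step of biased SGD:

$$
x_{t+1}=x_t-\gamma\big(\nabla f(x_t)+\bar b_t+\bar n_t\big).\tag{5}
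$$

## 4 Theoretical Analysis

We use the assumptions of [3], omitting its conditions on the mean and variance of the distillation gradient.

**Assumption 4.1 (Smoothness).** Every $\nabla F_i$ is $L$-Lipschitz.

**Assumption 4.2 (Bounded Variance).** For all $x$ and $i$, we have $\mathbb E_\xi\nabla F_i(x;\xi)=\nabla F_i(x)$ and

$$
\mathbb E_\xi\|\nabla F_i(x;\xi)-\nabla F_i(x)\|^2\le\sigma_l^2,\qquad \frac1N\sum_{j=1}^N\|\nabla F_j(x)-\nabla f(x)\|^2\le\sigma_g^2.
$$

Samples are fresh: given $\mathcal H_t$, $\mathcal M_t$ and the delays of its members, the $\xi_{t,k}^i\sim\mathcal D_i$ are independent.

**Assumption 4.3 (Bounded Delay).** There is an integer $\tau_{\max}$ such that $0\le\tau_t^i\le\min\{\tau_{\max},t-1\}$ for all $t$ and $i$.

**Assumption 4.4 (Uniform Arrivals).** Given $\mathcal H_t$, the set $\mathcal M_t$ is a uniformly random $M$-element subset of $[N]$.

The conditioning in Assumptions 4.2 and 4.4 is implicit in [3], which averages over samples and arrivals inside an inner product with $\nabla f(x_t)$. The delays may be random and may depend on $\mathcal H_t$ and $\mathcal M_t$. The quantity $\tau_{\rm avg}=\frac1T\sum_t\max_i\tau_t^i$ in (1) plays no role in our proof. Define

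$$
\bar\sigma^2=\frac{\sigma_l^2}{K}+\sigma_g^2,\qquad \delta=\frac{Q\eta_d\nu}{\gamma}.
$$

**Theorem 4.5.** *Let Assumptions 4.1–4.4 hold.*

*(i) If $L\gamma(1+\tau_{\max})+L\eta_lK\le\frac13$, then*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le\frac{4\mathcal F}{\gamma T}+\frac{85L\gamma\bar\sigma^2}{M}+27(L\eta_lK\bar\sigma)^2+27\delta^2.\tag{6}
$$

*(ii) Take the learning rates of [3],*

$$
\eta=\Theta(\sqrt M),\quad
\eta_l=\Theta\left(\frac{\sqrt{\mathcal F}}{\sqrt{TK(\sigma_l^2+K\sigma_g^2)}}\right),\quad
\eta_d=\Theta\left(\frac{\mathcal F}{Q\sqrt{T^3(\sigma_l^2+K\sigma_g^2)}}\right).
$$

*There is a constant $C$, depending only on the constants in $\Theta$, such that whenever*

$$
T\ge CL^2M\mathcal F(1+\tau_{\max})^2/\bar\sigma^2,\tag{7}
$$

*we have*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2=\mathcal O\left(\frac{\sqrt{\mathcal F}\sigma_l}{\sqrt{TKM}}+\frac{\sqrt{\mathcal F}\sigma_g}{\sqrt{TM}}+\frac{\mathcal F\nu^2}{T^2KM}\right).\tag{8}
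$$

*Here $\mathcal O$ hides only $L$ and the constants in $\Theta$. In particular, (1) holds once also $T\ge\sqrt{\mathcal F}/(KM)$.*

**Remark 4.6.** The two lower bounds on $T$ make explicit what [3] leaves unspecified. Its proof invokes unstated conditions on the learning rates, and its Remark 4.6 takes $T$ sufficiently large. Both bounds hold automatically as $T\to\infty$ with the other parameters fixed. If (1) is instead read uniformly in the parameters, it is false without a condition of the form (7), as Appendix A shows. The second bound follows, up to a constant, from $Q\eta_d=\mathcal O(\gamma)$, which the original proof needs in order to absorb its term $Q\eta_d\mathbb E\|\nabla f(x_t)\|^2$.

The proof is in Appendix B. It uses none of the three lemmas of [3], and it never analyzes the intermediate model between aggregation and distillation.

It also avoids the step in [3] that bounds $\sum_t\tau_t^i\sum_{s=t-\tau_t^i}^{t-1}a_s$ by $\tau_{\max}\tau_{\rm avg}\sum_ta_t$. That inequality fails for general $a_t\ge0$. With a unit delay in round 2, no other delays and $a=(1,0,\dots,0)$, its two sides are $1$ and $1/T$.

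## 5 Conclusions

Client drift, staleness and clipped distillation can be handled as one bias, provided its size is measured over the whole run. The FedEcho guarantee then follows from two scalar inequalities. Since only (2) and (3) are used, the same proof covers FedBuff ($e_t=0$) and any other server-side correction of bounded length.

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[2] J. Nguyen et al. Federated learning with buffered asynchronous aggregation. AISTATS, 2022. arXiv:2106.06639.

[3] Y. Wang, F. Ma, J. Chen. Stragglers can contribute more: Uncertainty-aware distillation for asynchronous federated learning. arXiv preprint, November 2025.

[4] M. T. Toghani, C. A. Uribe. Unbounded gradients in federated learning with buffered asynchronous aggregation. arXiv:2210.01161, 2022.

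[5] H. Yang, X. Zhang, P. Khanduri, J. Liu. Anarchic federated learning. ICML, 2022. arXiv:2108.09875.

[6] Y. Wang, S. Wang, S. Lu, J. Chen. FADAS: Towards federated adaptive asynchronous optimization. ICML, 2024. arXiv:2407.18365.

[7] Y. Wang, Y. Cao, J. Wu, R. Chen, J. Chen. Tackling the data heterogeneity in asynchronous federated learning with cached update calibration. ICLR, 2024.

[8] X. Chang et al. Mitigating participation imbalance bias in asynchronous federated learning. arXiv:2511.19066, 2025.

[9] X. Zheng, T. Javidi, B. Touri. Convex and non-convex federated learning with stale stochastic gradients: Diminishing step size is all you need. arXiv:2603.02639, 2026.

[10] H. Mania et al. Perturbed iterate analysis for asynchronous stochastic optimization. SIAM J. Optim., 2017. arXiv:1507.06970.

[11] G. Nadiradze, I. Markov, B. Chatterjee, V. Kungurtsev, D. Alistarh. Elastic consistency: A general consistency model for distributed stochastic gradient descent. arXiv:2001.05918, 2020.

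[12] A. Ajalloeian, S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

[13] S. U. Stich, S. P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication. arXiv:1909.05350, 2019.

[14] A. Koloskova, S. U. Stich, M. Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. NeurIPS, 2022. arXiv:2206.08307.

[15] A. Nedić, A. Olshevsky, W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. SIAM J. Optim., 2017.

[16] R. Durrett. *Probability: Theory and Examples*, 5th edition, Section 4.4. Cambridge University Press, 2019.

## Appendix A: Discussion of the Number of Rounds

This example supports Remark 4.6 and is not used in the proof.

Take $d=K=1$, $M=N$, $F_i(x)=x^2/2$ and $x_1=1$, with exact gradients and $e_t=0$. Fix $\tau\ge1$ and let $T=J(\tau+1)^2$. Give every client the delay $(t-1)\bmod(\tau+1)$ in the first $J(\tau+1)$ rounds, and delay zero afterwards. Then $\tau_{\max}=\tau$ and $\tau_{\rm avg}<1/2$.

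The assumptions hold with $L=1$, $\sigma_g=0$ and any $\sigma_l>0$. Choose $\sigma_l^2=M\mathcal F/(9J)$ and set the constants in $\Theta$ to one. Then

$$
T=\frac{M\mathcal F(1+\tau)^2}{9\bar\sigma^2},\qquad\gamma=\frac3{\tau+1}.
$$

In each of the first $J$ blocks of $\tau+1$ rounds, all gradients are evaluated at the block's first model. The block therefore multiplies the model by $1-\gamma(\tau+1)=-2$. As $J\to\infty$, the left side of (1) is at least $4^J/T\to\infty$, while its right side tends to zero.

So (7) is sharp up to the constant. Since $\tau$ is arbitrary, its factor $(1+\tau_{\max})^2$ cannot be replaced by $1+\tau_{\max}\tau_{\rm avg}$.

## Appendix B: Convergence Analysis

*Proof of Theorem 4.5.* For random vectors $u_t^i$ indexed by $t\in[T]$ and $i\in\mathcal M_t$, define

$$
\|u_t^i\|_\star=\bigg(\frac1T\sum_{t=1}^T\mathbb E\bigg[\frac1M\sum_{i\in\mathcal M_t}\|u_t^i\|^2\bigg]\bigg)^{1/2}.
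$$

Here $t$ and $i$ are dummy indices, and the vectors need not depend on $i$. This is an $L^2$ norm, so it satisfies the triangle inequality. Set

$$
G=\|\nabla f(x_t)\|_\star,\qquad B=\delta+L\max_{0\le k<K}\|y_{t,k}^i-x_t\|_\star.
$$

The quantity to be bounded is $G^2$. Gradients grow at most linearly and the variance is bounded, so all iterates are square integrable by induction. Hence $G$ and $B$ are finite. Assumption 4.1, Jensen's inequality and $\|e_t\|\le\gamma\delta$ give

$$
\|b_{t,k}^i\|_\star\le B\quad(0\le k<K),\qquad\|\bar b_t\|_\star\le B.
$$

Write $v_t=\nabla f(x_t)+\bar b_t$, so that $\|v_t\|_\star\le G+B$.

**Bounding $G$.** Apply smoothness to (5), using $\|v_t+\bar n_t\|^2\le2\|v_t\|^2+2\|\bar n_t\|^2$ and $L\gamma\le\frac12$:

$$
\begin{aligned}
f(x_{t+1})-f(x_t)&\le-\gamma\langle\nabla f(x_t),v_t+\bar n_t\rangle+\frac\gamma2\|v_t\|^2+L\gamma^2\|\bar n_t\|^2\\
&=\frac\gamma2\big(\|\bar b_t\|^2-\|\nabla f(x_t)\|^2\big)-\gamma\langle\nabla f(x_t),\bar n_t\rangle+L\gamma^2\|\bar n_t\|^2.
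\end{aligned}
$$

Take expectations using Lemma C.1(a), and sum over $t$. This gives

$$
G^2\le\frac{2\mathcal F}{\gamma T}+\frac{2L\gamma\bar\sigma^2}{M}+B^2.\tag{9}
$$

**Bounding $B$.** Go from $x_t$ back to $x_{t-\tau_t^i}$ by (5), and then forward to $y_{t,k}^i$ by (2) and (4):

$$
y_{t,k}^i-x_t=\gamma\sum_{s=t-\tau_t^i}^{t-1}(v_s+\bar n_s)-\eta_l\sum_{j=0}^{k-1}\big(\nabla f(x_t)+b_{t,j}^i+n_{t,j}^i\big).\tag{10}
$$

Put $v_s=0$ for $s\le0$. The sum of the $v_s$ in (10) has length at most $\sum_{r=1}^{\tau_{\max}}\|v_{t-r}\|$, and each shifted sequence satisfies $\|v_{t-r}\|_\star\le\|v_t\|_\star\le G+B$. Likewise, $\|\nabla f(x_t)+b_{t,j}^i\|_\star\le G+B$ for each $j$. The two noise sums are bounded in Lemma C.1(b) and (c). The triangle inequality therefore gives

$$
\|y_{t,k}^i-x_t\|_\star\le(\gamma\tau_{\max}+\eta_lK)(G+B)+3\gamma\bar\sigma\sqrt{\tau_{\max}/M}+\eta_lK\bar\sigma.
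$$

Maximize over $k$, multiply by $L$ and add $\delta$. By the step-size condition,

$$
B\le\tfrac13(G+B)+R,\qquad\text{where }R=3L\gamma\bar\sigma\sqrt{\tau_{\max}/M}+L\eta_lK\bar\sigma+\delta.\tag{11}
$$

**Combining the two bounds.** By (11), $B\le\frac12(G+3R)$, so $B^2\le\frac12G^2+\frac92R^2$. Inserting this in (9),

$$
G^2\le\frac{4\mathcal F}{\gamma T}+\frac{4L\gamma\bar\sigma^2}{M}+9R^2.
$$

Since $L\gamma\tau_{\max}\le\frac13$, we have $R^2\le9L\gamma\bar\sigma^2/M+3(L\eta_lK\bar\sigma)^2+3\delta^2$. This proves (i).

For (ii), the prescribed learning rates give

$$
\gamma=\Theta\bigg(\frac1{\bar\sigma}\sqrt{\frac{M\mathcal F}{T}}\bigg),\qquad\eta_lK=\Theta\bigg(\frac\gamma{\sqrt M}\bigg),\qquad\delta^2=\Theta\bigg(\frac{\mathcal F\nu^2}{T^2KM}\bigg).
$$

Thus (7) implies the step-size condition when $C$ is large enough. The first two terms of (6) are $\mathcal O(\bar\sigma\sqrt{\mathcal F/(TM)})$. The third is at most a constant times the second, because $L\gamma\le1$. Now $\bar\sigma\le\sigma_l/\sqrt K+\sigma_g$ gives (8). Finally, if $T\ge\sqrt{\mathcal F}/(KM)$, the last term of (8) is at most $\sqrt{\mathcal F}\nu^2/T$, and (1) follows. ∎

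## Appendix C: Supporting Lemma

**Lemma C.1.** *Under the assumptions of Section 4:*

*(a) $\mathbb E[\bar n_t\mid\mathcal H_t]=0$ and $\mathbb E\|\bar n_t\|^2\le\bar\sigma^2/M$;*

*(b) $\big\|\sum_{j=0}^{k-1}n_{t,j}^i\big\|_\star\le K\bar\sigma$ for $0\le k\le K$;*

*(c) $\big\|\sum_{s=t-\tau_t^i}^{t-1}\bar n_s\big\|_\star\le3\bar\sigma\sqrt{\tau_{\max}/M}$.*

*Proof.* Recall that $n_{t,k}^i=h_t^i+\epsilon_{t,k}^i$. Given $\mathcal H_t$, $\mathcal M_t$ and the delays of its members, the $h_t^i$ are fixed, and the $\epsilon_{t,k}^i$ are martingale differences in the lexicographic order of $(i,k)$. So the $\epsilon_{t,k}^i$ are centered, have second moments at most $\sigma_l^2$, and are orthogonal in $L^2$ to one another and to the $h_t^i$.

Given $\mathcal H_t$ alone, each client belongs to $\mathcal M_t$ with probability $p=M/N$, and each pair of distinct clients with a common probability $q\ge0$. Since $\sum_{i=1}^Nh_t^i=0$, the sum $\sum_{i\in\mathcal M_t}h_t^i$ has conditional mean zero, and

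$$
\mathbb E\bigg[\Big\|\sum_{i\in\mathcal M_t}h_t^i\Big\|^2\,\bigg|\,\mathcal H_t\bigg]=(p-q)\sum_{i=1}^N\|h_t^i\|^2\le p\sum_{i=1}^N\|h_t^i\|^2=\mathbb E\bigg[\sum_{i\in\mathcal M_t}\|h_t^i\|^2\,\bigg|\,\mathcal H_t\bigg]\le M\sigma_g^2.
$$

Hence $\bar n_t$ is conditionally centered and $\mathbb E\|\bar n_t\|^2\le\sigma_g^2/M+\sigma_l^2/(MK)$, which is (a). In the same way, the square of the norm in (b) is at most $k^2\sigma_g^2+k\sigma_l^2\le K^2\bar\sigma^2$.

For (c), fix $t$, let $a=\max\{1,t-\tau_{\max}\}$, and put $S_r=\sum_{s=a}^{r-1}\bar n_s$ for $a\le r\le t$. By (a), this is a martingale with $\mathbb E\|S_t\|^2\le\tau_{\max}\bar\sigma^2/M$. Doob's inequality [16] states that every square-integrable martingale satisfies $\mathbb E\max_{r\le t}\|S_r\|^2\le4\,\mathbb E\|S_t\|^2$. For every $i\in\mathcal M_t$, the sum in (c) equals $S_t-S_{t-\tau_t^i}$, so its length is at most $\|S_t\|+\max_r\|S_r\|$. This random variable has root mean square at most $3\bar\sigma\sqrt{\tau_{\max}/M}$, which proves (c). ∎
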